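\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Swap the radii: a short proof of exact recovery for the $k$-median LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Draw $n$ uniform points from each of $k$ disjoint closed unit balls in
$\RR^m$. The main theorem of Awasthi, Bandeira, Charikar, Krishnaswamy,
Villar and Ward says that the $k$-median linear program recovers these
clusters with high probability, however small the gaps between the balls.
We give a short, self-contained proof from weak duality, the law of large
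numbers, and one geometric fact: exchanging the radii of two balls does not
change the volume of their intersection. The proof covers every radially
nonincreasing density. The theorem was also claimed for general rotationally
symmetric distributions, and Del Pia and Ma refuted that claim in the plane.
As a complement, we show that it is true in every dimension above an absolute
constant.
\end{abstract}

\maketitle

\section{Introduction}

When a convex relaxation has an integral optimum, solving it yields both a
solution of the discrete problem and a proof of its optimality. Awasthi et
al.~\cite{ABCKVW} asked when this happens for clustering. Their principal
answer is that, for points drawn uniformly from unit balls, the $k$-median
relaxation only needs the balls to be disjoint. The purpose of this paper is
to prove that statement as directly as possible.

\subsection{Clustering points from balls}

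Write $|\cdot|$ for the euclidean norm and $B(c,r)$ for a closed ball. Fix
$k\ge2$ centers $c_1,\dots,c_k\in\RR^m$ at pairwise distance at least
$\Delta>2$, and put $B_j=B(c_j,1)$. Call a probability measure $\mu$ on
$B(0,1)$ \emph{admissible} if it has a density depending only on $|x|$ and
gives positive mass to every neighborhood of $0$. Throughout, $X$ has an
admissible law $\mu$. The cluster $A_j$ consists of $n$ copies of $c_j+X$,
all $kn$ points being independent, and $P=A_1\cup\dots\cup A_k$. The
$k$-median LP is
\begin{equation}\label{LP}
\min_{y,z}\ \sum_{p,q\in P}|p-q|\,z_{pq}
\quad\text{subject to}\quad
\sum_{p\in P}z_{pq}=1\ \ \forall q,\quad
\sum_{p\in P}y_p=k,\quad
0\le z_{pq}\le y_p\le1\ \ \forall p,q.
\end{equation}
A \emph{medoid} of $A_j$ is a point attaining
$\OPT_j=\min_{p\in A_j}\sum_{q\in A_j}|p-q|$. A \emph{planted solution}
chooses a medoid $a_j$ of each $A_j$, sets $y_{a_j}=z_{a_jq}=1$ for
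$q\in A_j$, and sets all other variables to $0$. Its cost is $\sum_j\OPT_j$.

We say that the LP \emph{recovers the clusters} if its optimal solutions are
exactly the convex combinations of planted solutions. Then every optimal
vertex is integral and has clusters $A_1,\dots,A_k$. For $m\ge2$ and $n\ge3$
there is almost surely just one planted solution (Remark~\ref{rem:unique}).

\subsection{Prior work}

Nellore and Ward~\cite{NW} introduced this model. They proved a recovery
guarantee at $\Delta\ge3.75$ for squared distances, under a tail condition on
$\mu$. Awasthi et al.\ stated recovery for all $\Delta>2$, first for the
uniform distribution \cite[Theorem~1]{ABCKVW} and then for every admissible
$\mu$ \cite[Theorem~7]{ABCKVW}.\footnote{The conclusion of their Theorem~7 is
worded as integrality, and is derived by arguing that the planted solution is
optimal. Like \cite{DM}, we read it as a recovery statement. We do not study
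integral optima that give other partitions, nor the separate results of
\cite{ABCKVW} on $k$-means.} Their argument chooses dual variables slightly
above $1$ by copying pieces of neighboring balls into a single ball. It
continues with a derivative computation, a perturbation step, and Hoeffding's
inequality.

Del Pia and Ma~\cite{DM} found errors in that argument and gave a planar
counterexample to the statement for general $\mu$. Theirs is the closest work
to ours. They reduce recovery to an inequality for an expected
``contribution function'' \cite[Theorem~2 and Corollary~1]{DM}. They then
obtain recovery when $\Delta>3.29$, when $\Delta>2+O(\sqrt{k\log m/m})$, and
when $\Delta>2$ and the density decreases away from the center
\cite[Theorems~6--8]{DM}.

\subsection{Our contribution}

Our main result is a short proof of the following theorem. Its uniform case is
\cite[Theorem~1]{ABCKVW}, for all $m$, $k$ and $\Delta>2$.

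\begin{theorem}\label{thm:main}
Let $\Delta>2$. Let $\mu$ be uniform on $B(0,1)$, or more generally let its
density be a nonincreasing function of $|x|$. Then the $k$-median LP recovers
the clusters with probability tending to $1$ as $n\to\infty$.
\end{theorem}

Two things shorten the proof. First, we give all dual variables the explicit
limiting value $\Delta/2$. Balls of that radius about the centers do not
overlap, so the geometry reduces to using disjointness twice, before and after
an exchange of radii. Nothing has to be differentiated, and the arrangement of
the neighboring balls plays no role. Second, the contribution function is
Lipschitz in both the location and the dual variables. The law of large
numbers therefore replaces the perturbation and concentration steps, and it
does not matter that the dual variables depend on the sample.
Section~\ref{sec:main} contains the whole proof and uses no result from
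\cite{ABCKVW,DM,NW}.

The assumption on the density cannot simply be dropped
(Section~\ref{sec:fail}). It can be dropped in high dimension, where
\cite[Theorem~7]{ABCKVW} turns out to hold as stated.

\begin{theorem}\label{thm:high}
There is an absolute constant $m_0$ such that, for $m\ge m_0$, the conclusion
of Theorem~\ref{thm:main} holds for every admissible $\mu$, every $k$ and
every $\Delta>2$.
\end{theorem}

For $m\ge m_0$ this removes the term $O(\sqrt{k\log m/m})$ from
\cite[Theorem~7]{DM}, and to our knowledge it is new. The proof is in
Appendix~\ref{app:high}. It is not needed for Theorem~\ref{thm:main}.

\section{Integrality for the $k$-median LP}\label{sec:main}

We give a deterministic condition for recovery, pass to its large-sample
limit, and verify the limiting condition. The first lemma is a form of the
duality criterion used in \cite{NW,ABCKVW,DM}. We write $t_+=\max(t,0)$.

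\begin{lemma}\label{lem:dual}
Let real numbers $\gamma$ and $(\alpha_q)_{q\in P}$ satisfy
$\sum_{q\in A_j}\alpha_q=n\gamma+\OPT_j$ for every $j$, and put
\[
G_n(u)=\frac1n\sum_{q\in P}(\alpha_q-|u-q|)_+ .
\]
The LP recovers the clusters if each $p\in P$ satisfies at least one of the
following:
\begin{enumerate}
\item[(a)] $G_n(p)<\gamma$;
\item[(b)] $\alpha_q>|p-q|$ for all $q$ in the cluster of $p$, and
$\alpha_q<|p-q|$ for all other $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p\in A_j$ satisfies (b), then
$nG_n(p)=n\gamma+\OPT_j-\sum_{q\in A_j}|p-q|$. Hence $G_n(p)\le\gamma$ for all
$p\in P$, with equality only at medoids satisfying (b). For any feasible
$(y,z)$,
\[
\sum_{p,q}|p-q|\,z_{pq}
=\sum_q\alpha_q-\sum_{p,q}z_{pq}(\alpha_q-|p-q|)
\ge\sum_q\alpha_q-n\sum_py_pG_n(p)
\ge\sum_q\alpha_q-nk\gamma .
\]
The right side equals $\sum_j\OPT_j$, so planted solutions are optimal.
Conversely, an optimal solution makes both inequalities tight. By the second,
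$y$ is supported on medoids satisfying (b). By the first, $z_{pq}=y_p$ when
$p,q$ share a cluster, and $z_{pq}=0$ otherwise. Now $\sum_pz_{pq}=1$ says
that $y$ sums to $1$ on each cluster, so $(y,z)$ is a convex combination of
planted solutions.
\end{proof}

Let $U=B_1\cup\dots\cup B_k$. For Theorem~\ref{thm:main}, the function
$\alpha$ in the next definition will be constant.

\begin{definition}\label{def:cert}
A \emph{certificate} is a continuous function $\alpha:U\to\RR$ together with a
number $\gamma$ such that
\begin{enumerate}
\item[(i)] $|x-c_j|<\alpha(x)<|x-c_i|$ whenever $x\in B_j$ and $i\ne j$;
\item[(ii)] $\EE\,\alpha(c_j+X)=\gamma+\EE|X|$ for every $j$;
\item[(iii)] for every $u\in U\setminus\{c_1,\dots,c_k\}$,
\[
G(u):=\sum_{j=1}^k\EE\bigl(\alpha(c_j+X)-|u-c_j-X|\bigr)_+<\gamma .
\]
\end{enumerate}
\end{definition}

For constant $\alpha$, the following statement is essentially
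\cite[Corollary~1]{DM}.

\begin{lemma}\label{lem:limit}
If a certificate exists, then the LP recovers the clusters with probability
tending to $1$.
\end{lemma}

\begin{proof}
Take $A_j$ to be the first $n$ terms of an infinite i.i.d.\ sequence. It is
enough to show that, almost surely, Lemma~\ref{lem:dual} applies for all large
$n$. All limits below hold almost surely. Averages of i.i.d.\ uniformly
bounded $1$-Lipschitz functions converge to their mean uniformly on $U$, by
the strong law of large numbers on a finite $1/\ell$-net for each
$\ell=1,2,\dots$.

In particular, $\frac1n\sum_{q\in A_j}|u-q|\to\EE|u-c_j-X|$ uniformly. The
limit is smallest at $u=c_j$, because symmetry gives
$\EE|v-X|=\frac12\EE(|X-v|+|X+v|)\ge\EE|X|$. Since the distance from $c_j$ to
$A_j$ tends to $0$,
\begin{equation}\label{eq:opt}
\OPT_j/n\longrightarrow\EE|X| .
\end{equation}
For $q\in A_j$ set $\alpha_q=\alpha(q)+e_j$, choosing $e_j$ so that
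$\sum_{q\in A_j}\alpha_q=n\gamma+\OPT_j$. By (ii) and \eqref{eq:opt},
$e_j\to0$. These shifts change $G_n$ by at most $\sum_j|e_j|$, so $G_n\to G$
uniformly on $U$.

By compactness, both inequalities in (i) hold with a margin $2\tau$ for some
fixed $\tau\in(0,1)$. Once all $|e_i|<\tau$, every $p\in A_j$ with
$|p-c_j|<\tau$ satisfies (b), by the triangle inequality. The remaining points
lie in the compact set $\bigcup_j\{u\in B_j:|u-c_j|\ge\tau\}$. On this set the
continuous function $G$ has maximum less than $\gamma$, by (iii). So for large
$n$ all of these points satisfy (a).
\end{proof}

It remains to produce a certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=\Delta/2$, and take $\alpha\equiv R$ and $\gamma=R-\EE|X|$. Condition
(i) holds because $1<R<\Delta-1$, and (ii) is immediate. For (iii), fix a
point $u$ that is not a center.

The superlevel sets of a radially nonincreasing density are balls about $0$,
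up to null sets. So $\mu$ is a mixture of uniform distributions on balls
$B(0,r)$ with $0<r\le1$. Since $\gamma-G(u)$ is the integral of a fixed
bounded function against $\mu$, we may assume that $\mu$ is uniform on one
such ball.

For $0\le t\le R$, consider
\begin{equation}\label{eq:swap}
V(t):=\sum_{j}\vol\bigl(B(u,t)\cap B(c_j,r)\bigr)
=\sum_{j}\vol\bigl(B(u,r)\cap B(c_j,t)\bigr).
\end{equation}
The two sums agree term by term, by the reflection $x\mapsto u+c_j-x$. The
balls $B(c_j,r)$ are disjoint, so the first sum is at most $\vol B(0,t)$. The
balls $B(c_j,t)$ have disjoint interiors, so the second is at most
$\vol B(0,r)$. Dividing by $\vol B(0,r)$ gives
\begin{equation}\label{eq:dom}
\sum_j\PP\bigl(|u-c_j-X|\le t\bigr)\le\min\{(t/r)^m,1\}=\PP(|X|\le t).
\end{equation}

This inequality is strict at $t=r$. Indeed, the interior of $B(u,r)$ is
connected and lies in none of the disjoint closed balls $B(c_j,r)$, so they
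leave a nonempty open part of it uncovered. Both sides of \eqref{eq:dom} are
continuous in $t$. Integrating over $[0,R]$, and using
$\int_0^R\mathbf 1\{d\le t\}\,dt=(R-d)_+$ for $d\ge0$, we obtain
$G(u)<R-\EE|X|=\gamma$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\begin{remark}\label{rem:unique}
For $m\ge2$ and $n\ge3$, medoids are almost surely unique, so recovery means
that the planted solution is the unique optimum. To see this, take three
points $p,p',q$ of a cluster and condition on all points except $q$. A tie
between $p$ and $p'$ prescribes the value of $|q-p|-|q-p'|$. This confines $q$
to a hyperboloid, a hyperplane or a line, each of which is a null set. For
$m=1$ and even $n$, both middle points of a cluster are medoids, so uniqueness
cannot hold.
\end{remark}

\begin{remark}
The idea of moving the contributions of all clusters into one ball is from
\cite[Appendix~B]{ABCKVW}. Identity \eqref{eq:swap} does this in a way that
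automatically avoids overlaps. Slicing a density into superlevel sets is a
classical device; see for example \cite{And}.
\end{remark}

\section{Where the density increases, recovery can fail}\label{sec:fail}

Del Pia and Ma \cite[Appendix~B]{DM} showed that Theorem~\ref{thm:main} does
not extend to all admissible measures in $\RR^2$. On the line, the failure can
be checked by hand.

Let $m=1$, $k=2$, $c_1=0$ and $c_2=\Delta\in(2,9/4)$, and let $\mu$ have the
admissible density $\frac32x^2$ on $[-1,1]$. Then $\EE|X|=3/4$. By
\eqref{eq:opt}, which used only admissibility, the planted cost divided by $n$
tends to $3/2$. Now take as medians the two extreme points of $A_1$, which
tend to $-1$ and $1$. The resulting cost divided by $n$ tends to
\[
\EE(1-|X|)+\EE(\Delta+X-1)=\Delta-\tfrac34<\tfrac32 .
\]
With probability tending to $1$, the planted solutions are therefore not even
optimal among integral solutions.

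\section{Conclusions and future work}

For radially nonincreasing densities, exact recovery at every separation
$\Delta>2$ comes down to the volume identity \eqref{eq:swap}. For general
admissible measures, it can fail in dimensions $1$ and $2$ and always holds in
dimensions $m\ge m_0$. We have not tried to optimize $m_0$, and it would be
interesting to find its least value. Like the statements in \cite{ABCKVW}, our
theorems are asymptotic in $n$. They do not determine how many samples are
needed as $\Delta$ approaches $2$.

\begin{thebibliography}{9}

\bibitem{And}
T.~W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and
some probability inequalities.
\emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem{ABCKVW}
P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and
R.~Ward.
Relax, no need to round: integrality of clustering formulations.
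In \emph{Proc. ITCS}, pages 191--200, 2015.
Numbering follows arXiv:1408.4045.

\bibitem{Bli}
H.~F. Blichfeldt.
The minimum value of quadratic forms, and the closest packing of spheres.
\emph{Math. Ann.}, 101:605--608, 1929.

\bibitem{DM}
A.~Del~Pia and M.~Ma.
$k$-median: exact recovery in the extended stochastic ball model.
\emph{Math. Program.}, 200:357--423, 2023.
Numbering follows arXiv:2109.02547.

\bibitem{NW}
A.~Nellore and R.~Ward.
Recovery guarantees for exemplar-based clustering.
\emph{Inform. and Comput.}, 245:165--180, 2015. arXiv:1309.3256.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

We apply Lemma~\ref{lem:limit} with a nonconstant $\alpha$, lowered near the
places where two balls almost touch. In high dimension these places carry
little mass, however many balls there are.

Let $m\ge3$ and $\varepsilon_m=68\,(15/16)^{(m-3)/2}$. The direction
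$\theta=X/|X|$ is uniform on the unit sphere. Since $|\theta-X|=1-|X|$,
\begin{equation}\label{eq:sphere}
|X-v|-|X|\ge|\theta-v|-1\qquad\text{for all }v\in\RR^m .
\end{equation}

\begin{lemma}\label{lem:caps}
Let $S\subset\RR^m$ be a finite set with pairwise distances at least $2$, and
let $0<h\le1/10$. Then
\[
\sum_{v\in S}\PP\bigl(|X-v|-|X|\le h\bigr)\le
\begin{cases}
\varepsilon_m&\text{if }|v|\ge1\text{ for all }v\in S,\\
h\,\varepsilon_m&\text{if }|v|\ge2\text{ for all }v\in S.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $w=2h+h^2\le1/4$. By \eqref{eq:sphere}, the event indexed by $v$ forces
$\theta$ into the cap $\{|\theta-v|^2\le1+w\}$. We discard those $v$ for which
this cap is empty, and compare it with the larger cap $\{|\theta-v|^2\le3/2\}$.
With $\ell=|v|\ge1$, the two angular radii $\phi\le\psi<\pi/2$ satisfy
\[
\cos\phi=\frac{\ell^2-w}{2\ell},\qquad
\cos\psi=\frac{\ell^2-\frac12}{2\ell},\qquad
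\sin^2\psi-\sin^2\phi
=\frac{(\frac12-w)(2\ell^2-\frac12-w)}{4\ell^2}\ge\frac1{16}.
\]
Hence $\lambda:=\sin^2\phi/\sin^2\psi\le15/16$. If $\ell\ge2$, then
$\cos\phi\ge1-w/4$, and so also $\lambda\le16\sin^2\phi\le8w\le17h$.

The measure of a cap of radius $\phi$ is proportional to
$\int_0^{\sin\phi}t^{m-2}(1-t^2)^{-1/2}\,dt$. Rescaling $t$ shows that the
ratio of the measures of the two caps is at most
$\lambda^{(m-1)/2}\le\lambda\,(15/16)^{(m-3)/2}$.

Finally, no $\theta$ lies in five of the larger caps. Indeed, as in
Blichfeldt's packing argument~\cite{Bli}, any five points of $S$ satisfy
\[
\sum_{i=1}^5|\theta-v_i|^2\ge\frac15\sum_{i<j}|v_i-v_j|^2\ge8>5\cdot\frac32 .
\]
The measures of the larger caps thus sum to at most $4$, and both bounds
follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\gamma=1/40$, and let $m$ be large enough that $\varepsilon_m\le1$. For
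$x\in B_j$ define
\[
g(x)=\min_{i\ne j}|x-c_i|-|x-c_j|>0,\qquad
\beta(x)=\min\{b_j,\,g(x)/2\},\qquad
\alpha(x)=|x-c_j|+\beta(x),
\]
where $b_j\in[\gamma,2\gamma]$ is to be chosen. Lemma~\ref{lem:caps} with
$S=\{c_i-c_j:i\ne j\}$ gives
\begin{equation}\label{eq:gap}
\PP\bigl(g(c_j+X)\le2t\bigr)\le2t\,\varepsilon_m\qquad(0<t\le2\gamma).
\end{equation}
The mean $\EE\beta(c_j+X)$ is continuous in $b_j$. It is at most $\gamma$ at
$b_j=\gamma$, and at least $2\gamma(1-4\gamma\varepsilon_m)\ge\gamma$ at
$b_j=2\gamma$. Choose $b_j$ to make it equal to $\gamma$. Then (ii) holds, and
(i) holds because $0<\beta<g$.

For (iii), let $u\in B_j\setminus\{c_j\}$ and translate so that $c_j=0$. Put
$s=|u|\in(0,1]$ and $t=\min\{s,\gamma\}$.

\smallskip
\noindent\textbf{The other balls.}
Let $x=c_i+X$ with $i\ne j$, and let $D=|X+c_i|-|X|\ge g(x)$. Then
\[
\alpha(x)-|x-u|\le\bigl(|X|+D/2\bigr)-\bigl(|x|-s\bigr)=s-D/2 .
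\]
So $(\alpha(x)-|x-u|)_+$ is at most $s$, and vanishes unless $D\le2s$. If
$s\le\gamma$, Lemma~\ref{lem:caps} with $S=\{-c_i:i\ne j\}$ bounds the sum of
the terms $i\ne j$ of $G(u)$ by $2s^2\varepsilon_m$. The same positive part
also vanishes unless $|X+c_i-u|-|X|\le2\gamma$. So for $s>\gamma$,
Lemma~\ref{lem:caps} with $S=\{u-c_i:i\ne j\}$ bounds that sum by
$\varepsilon_m$. In both cases the sum is at most
$t^2\varepsilon_m/\gamma^2$.

\smallskip
\noindent\textbf{The ball containing $u$.}
With $Y=|X-u|-|X|$, the $j$th term of $G(u)$ is
\[
\EE(\beta(X)-Y)_+=\gamma-\EE\min\{\beta(X),Y\}.
\]
Since $\beta>0$ and $t\le b_j$, inequality \eqref{eq:gap} gives
\[
\EE\min\{\beta(X),Y\}\ge\EE\min\{t,Y\}-t\,\PP(\beta(X)<t)
\ge\EE\min\{t,Y\}-2t^2\varepsilon_m .
\]
Let $\kappa=\langle\theta,u\rangle/s$, so that $\EE\kappa=0$ and
$\EE\kappa^2=1/m\le1/3$. The numbers $|\theta-u|$ and $1-s\kappa$ lie in
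$[0,2]$, and $|\theta-u|^2-(1-s\kappa)^2=s^2(1-\kappa^2)$. With
\eqref{eq:sphere}, this yields
\[
Y\ge|\theta-u|-1\ge-s\kappa+s^2(1-\kappa^2)/4 .
\]
If $s\le\gamma$, then $Y\le s=t$, so $\EE\min\{t,Y\}=\EE Y\ge t^2/6$. If
$s>\gamma$, then $t=\gamma$ and $\min\{t,Y\}\ge t^2(1-\kappa^2)/4-|\kappa|$,
so $\EE\min\{t,Y\}\ge t^2/6-m^{-1/2}$.

\smallskip
Combining these estimates, in both cases
\[
\gamma-G(u)\ge
t^2\left(\frac16-2\varepsilon_m-\frac{\varepsilon_m+m^{-1/2}}{\gamma^2}\right).
\]
The bracket depends only on $m$, and is positive for $m\ge m_0:=10^8$. Thus
$(\alpha,\gamma)$ is a certificate, and Lemma~\ref{lem:limit} applies.
\end{proof}

\end{document}
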